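# Perturbed Finite Sums with Dual and Proximal Steps: Bias, Identifiability, and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulunchakov and Mairal showed that gradient-based variance-reduction methods, including a dual-free variant of SDCA, can be made robust to random perturbations of a finite sum. We prove that this robustness cannot be extended to methods that access the perturbed terms through exact dual coordinate steps, or through proximal operators with non-vanishing step sizes. If all step sizes are at least $\eta$, the best dimension-free accuracy is of order $\tilde\sigma^2\min(\eta^2L,\eta,1/\mu)$. Going below it takes exponentially many calls in the dimension $p$, whatever the algorithm. We then characterize what is possible below this level. The oracle determines the solution if and only if at least $p$ distinct step sizes are available. With at least $p+1$ step sizes and bounded noise, the optimal complexity is $\Theta(1/\varepsilon)$ for $p=1$, $\Theta(\log(1/\varepsilon)/\varepsilon)$ for $p=2$, and $\Theta(\varepsilon^{-p/2})$ for $p\ge3$.

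## 1. Introduction

Our subject is the perturbed finite-sum problem

$$
\min_{x\in\mathbb R^p}\Big\{F(x)=f(x)+\psi(x)\Big\},\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad f_i(x)=\mathbb E_\rho[\tilde f_i(x,\rho)].\tag{1}
$$

The function $\psi$ is known, proper, closed and convex. Each $\tilde f_i(\cdot,\rho)$ is $L$-smooth and $\mu$-strongly convex. The perturbation $\rho$, which may model data augmentation, satisfies

$$
\mathbb E\|\nabla\tilde f_i(x,\rho)-\nabla f_i(x)\|^2\le\tilde\sigma^2\qquad\text{for all $i$ and $x$.}
$$

Without perturbations, two families of incremental methods have essentially the same guarantees. SVRG, SAGA and MISO evaluate gradients of the $f_i$. SDCA (Shalev-Shwartz and Zhang, 2013) and Point-SAGA (Defazio, 2016) instead solve a subproblem involving one term, which amounts to evaluating its proximal operator with a fixed step size.

The first family is known to tolerate perturbations. Following Bietti and Mairal (2017) and Zheng and Kwok (2018), Kulunchakov and Mairal (2020) gave robust versions of these methods. Their accelerated algorithm ensures $\mathbb E[F(\hat x)-F^\star]\le\varepsilon$ after

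$$
O\left(\Big(n+\sqrt{\frac{nL}{\mu}}\Big)\log\frac{F(x_0)-F^\star}{\varepsilon}\right)+O\left(\frac{\tilde\sigma^2}{\mu\varepsilon}\right)\tag{2}
$$

perturbed gradients. A constant step size leaves a bias, which they remove by decreasing the step size. They note that mini-batches and restarts remove it as well.

Their framework includes SDCA, but only through the gradient-based variant of Shalev-Shwartz (2016). We ask whether (2) extends to the second family itself. A perturbed proximal step does reveal a perturbed gradient. However, it reveals it at a point that depends on the perturbation, and this changes the complexity of the problem. Our results involve the quantity

$$
B(\eta)=\tilde\sigma^2\min\Big(\eta^2L,\ \eta,\ \frac1\mu\Big).
$$

- **The bias is a property of the oracle.** Any algorithm whose proximal step sizes are at least $\eta$ needs $\frac12(cB(\eta)/\varepsilon)^{p/2}$ calls to reach an accuracy $\varepsilon\le cB(\eta)$, where $c$ is a numerical constant. A similar bound holds if each random seed may be replayed a bounded number of times. Conversely, accuracy $2B(\eta)$ is reachable at a dimension-free cost.
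- **Identification needs exactly $p$ step sizes.** For any set of fewer than $p$ step sizes, we construct two problems with different solutions whose oracles have exactly the same distribution at every query. No such pair exists for $p$ step sizes. In particular, for $2\le n\le L/\mu$, every method built on the SDCA step has error $\Omega(\tilde\sigma^2/\mu n)$ on some problem in the plane, however long it runs.
- **The optimal rate depends on the dimension.** With at least $p+1$ step sizes, bounded away from zero, and bounded noise, we determine the optimal dependence on $\varepsilon$ for every $p$. The rate $1/\varepsilon$ of (2) survives only for $p=1$.

Stochastic proximal point methods converge with vanishing step sizes, and converge to a neighborhood of the solution with constant ones (Bertsekas, 2011; Patrascu and Necoara, 2018; Asi and Duchi, 2019). Yu (2013) bounded the error made by averaging proximal operators, and Pathak and Wainwright (2020) showed that the resulting fixed points need not be optimal. Ying et al. (2016) proposed an online version of dual coordinate ascent. All these results concern particular algorithms. The lower bounds of Agarwal et al. (2012) apply to all algorithms, but concern unbiased gradients. The finite-sum bounds of Woodworth and Srebro (2016) allow proximal operators, but unperturbed ones with arbitrary step sizes. We know of no earlier result on identifiability, or on the price of non-vanishing step sizes, that holds for all algorithms.

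Section 2 defines the oracle. Section 3 determines the dimension-free bias, Section 4 studies smaller accuracies, and Section 5 discusses the scope of the results.

## 2. A Framework Based on Perturbed Proximal Oracles

We first describe the access model, and then give two properties on which the positive results rest.

### 2.1 A Common Oracle for Dual and Proximal Steps

Let $\mathcal S\subseteq(0,\infty]$ be a non-empty set of step sizes. In one call, the algorithm chooses an index $i$, a vector $y$ and a step size $\eta\in\mathcal S$. A fresh perturbation $\rho$ is drawn, and the algorithm observes

$$
X(y)=\operatorname*{argmin}_{x\in\mathbb R^p}\Big\{\tilde f_i(x,\rho)-y^\top x+\frac s2\|x\|^2\Big\},\qquad s=\frac1\eta.\tag{P}
$$

Equivalently, $X(y)$ is the unique solution of $\nabla\tilde f_i(X,\rho)+sX=y$. For finite $\eta$ it equals $\mathrm{Prox}_{\eta\tilde f_i(\cdot,\rho)}[\eta y]$. For $\eta=\infty$ it is the gradient at $y$ of the convex conjugate of $\tilde f_i(\cdot,\rho)$.

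Algorithms may be adaptive and randomized, with unlimited memory and computation, and may output any point. Mini-batching, damping, averaging, control variates and restarts are therefore all covered. Theorem 3 also allows perturbations to be reused.

We assume $L\ge2\mu>0$ and $\tilde\sigma>0$ throughout. All our hard instances have $\psi=0$, identically distributed $C^\infty$ terms, and gradient noise bounded by $\tilde\sigma$ almost surely. The lower bounds thus hold for every $n$.

**Relation with existing algorithms.** Write $f_i=\phi_i+\frac\mu2\|\cdot\|^2$ and take $\psi=0$. SDCA maintains dual variables $\alpha_j$ and the point $x=-\frac1{\mu n}\sum_j\alpha_j$. Maximizing the dual objective in $\alpha_i$ gives $\alpha_i^+=\nabla\phi_i(x^+)$, where

$$
\nabla f_i(x^+)+\mu(n-1)x^+=\mu nx+\alpha_i.
$$

With a perturbed term, this is (P) with $\eta=1/(\mu(n-1))$. Point-SAGA also uses a single step size. When $n\le L/\mu$, that step size is of order $1/\sqrt{n\mu L}$ and is at least $1/(2L)$.

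### 2.2 The Mean and the Density of the Answers

The first lemma is a variance-based counterpart of the proximal-average bound of Yu (2013).

**Lemma 1 (The mean answer gives an approximate subgradient).** *Fix $i$, $y$ and $\eta$. Let $x=\mathbb E[X(y)]$ and $V=\mathbb E\|X(y)-x\|^2$, and let $m(y)$ be the expected optimal value in (P). Then $V\le\eta^2\tilde\sigma^2$, and*

$$
f_i(u)\ge f_i(x)+(y-sx)^\top(u-x)-\frac{B(\eta)}2\qquad\text{for all }u,\tag{3}
$$

$$
0\le f_i(x)-y^\top x+\frac s2\|x\|^2-m(y)\le\frac{\tilde\sigma^2}{2\mu}.\tag{4}
$$

*Proof.* Write $\tilde f=\tilde f_i(\cdot,\rho)$ and $X=X(y)$. If $x'$ solves (P) for $f_i$, then $\|X-x'\|\le\|\nabla\tilde f(x')-\nabla f_i(x')\|/\mu$, so $V$ is finite. Let $g=\nabla\tilde f(X)=y-sX$ and

$$
\delta=\mathbb E[\tilde f(x)-\tilde f(X)-g^\top(x-X)]\ge0 .
$$

Since $x-X$ is centered, $\mathbb E[g^\top(x-X)]=sV$. Strong convexity at $x$ then gives

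$$
\delta\le\mathbb E\big[(\nabla\tilde f(x)-\nabla f_i(x))^\top(x-X)\big]-\Big(s+\frac\mu2\Big)V\le\tilde\sigma\sqrt V-\Big(s+\frac\mu2\Big)V.\tag{5}
$$

Hence $V\le\eta^2\tilde\sigma^2$ and $\delta\le\tilde\sigma^2/(4s+2\mu)$. Smoothness also gives $\delta\le LV/2$, so $\delta\le B(\eta)/2$. Taking expectations in $\tilde f(u)\ge\tilde f(X)+g^\top(u-X)$ proves (3). The middle expression in (4) equals $\delta+sV/2$, which is at most $\tilde\sigma^2/(2\mu)$ by (5). ∎

The second lemma is the Steiner-type formula that underlies the theory of Hessian measures (see Colesanti and Hug, 2000).

**Lemma 2 (Counting formula).** *For fixed $i$ and $\rho$, and every measurable $\varphi$ that is bounded with compact support,*

$$
\int\varphi(X(y))\,dy=\int\varphi(x)\det\big(sI+\nabla^2\tilde f_i(x,\rho)\big)\,dx.\tag{6}
$$

*The determinant is a monic polynomial of degree $p$ in $s$, whose coefficient of $s^{p-1}$ is the Laplacian $\Delta\tilde f_i(x,\rho)$.*

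*Proof.* Apply the change-of-variables formula to the bi-Lipschitz bijection $x\mapsto\nabla\tilde f_i(x,\rho)+sx$. The Hessian exists almost everywhere. ∎

## 3. The Bias of Non-Vanishing Step Sizes

We show that $B(\eta)$ is, up to a numerical factor, the best accuracy reachable at a dimension-free cost.

### 3.1 A Lower Bound for All Algorithms

The random-SVRG estimator of Kulunchakov and Mairal (2020) stores random seeds in order to replay perturbations. To account for this device, we let the algorithm use each perturbation in up to $J$ calls, at times and queries of its choice. The case $J=1$ is the model of Section 2.

**Theorem 3 (Cost of going below the bias).** *There is a numerical constant $c>0$ such that the following holds. Let $\mathcal S\subseteq[\eta,\infty]$, and let*

$$
0<\varepsilon\le B_J:=c^J\,B(\eta)\min(1,\eta L)^{2(J-1)}.
$$

*Suppose that an algorithm makes at most $K$ calls, uses each perturbation at most $J$ times, and ensures $\mathbb E[F(\hat x)-F^\star]\le\varepsilon$ on every instance of (1). Then*

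$$
K\ge\frac12\Big(\frac{B_J}{\varepsilon}\Big)^{p/2}\Big(\log\frac{\tilde\sigma^2}{\mu\varepsilon}\Big)^{1-J}.
$$

The proof hides the solution under nested layers of noise. An answer reveals only the layers that contain it, and the next layer prevents the algorithm from aiming much deeper.

*Proof.* Let $\lambda$ and $\theta$ be given by Lemma 9 in Appendix A.

*The instances.* Let $\chi$ be a smooth radial function, with a fixed profile, that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. There is a numerical $C_0\ge1$ such that the gradient and the Hessian of $x\mapsto\chi(x)\xi^\top x$ have norm at most $C_0\|\xi\|$. For an integer $D\ge0$, put $r_d=2^{-d}\tilde\sigma/\lambda$ and

$$
\tilde f(x)=\frac\lambda2\|x\|^2+\sum_{d=0}^Dw_d(x),\qquad w_d(x)=\chi(x/r_d)\,\xi_d^\top x .
$$

The perturbation consists of independent vectors $\xi_0,\dots,\xi_{D-1}$, where $\xi_d$ is uniform in the centered ball of radius $\lambda r_d/(3C_0)$. The last vector is deterministic. It is $\xi_D=\pm v$ in our two instances, where $\|v\|=\lambda r_D/(3C_0)$, and it is $\xi_D=0$ in a reference instance.

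The Hessians $\nabla^2w_d$ have norm at most $\lambda/3$, and at most one of them is nonzero at any point. So $\tilde f$ is $L$-smooth and $\mu$-strongly convex. Moreover,

$$
\sum_{d\ge k}\|\nabla w_d(x)\|\le\tfrac23\lambda r_k,\tag{7}
$$

so the noise is bounded by $\tilde\sigma$.

The two objectives have gradients $\pm v$ at the origin. By Lemma 10, the average of their optimality gaps at any point is at least

$$
\Gamma_D=\frac{\tilde\sigma^2\,4^{-D}}{24C_0^2\lambda}.
$$

Set $A=18C_0/\theta$. By Lemma 9, a small enough $c$ ensures $B_J\le\tilde\sigma^2/(48C_0^2\lambda A^{2J})$. We may therefore take $D$ to be the largest non-negative integer with $\Gamma_D\ge2\varepsilon$. This choice gives

$$
A^{2J}4^{-D-1}\le\frac{\varepsilon}{B_J},\qquad D+2\le\log\frac{\tilde\sigma^2}{\mu\varepsilon}.\tag{8}
$$

*Reduction to a hitting event.* Run the algorithm on the reference instance. If no answer has norm below $r_D$, the same run is valid for both signs. The accuracy guarantee therefore forces such an answer to occur with probability at least $1/2$.

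*One perturbation.* Number the perturbations in order of first use. Fix one of them, and condition on all the others and on the algorithm's randomness. The queries made to the fixed perturbation are then functions of its previous answers. We add queries if necessary, so that there are exactly $J$.

Define the depth of a point $x$ as the number of indices $d\le D$ with $\|x\|<r_d$. Let $k_j$ be the largest depth among the first $j$ answers, with $k_0=0$. Layers $k,k+1,\dots$ vanish for $\|x\|\ge r_k$, and the solution of (P) is unique. Hence any event that prescribes $k_1,\dots,k_{j-1}$, with $k_{j-1}=k$, depends only on $\xi_0,\dots,\xi_{k-1}$. On that event, so does the next query $(y,s)$.

Suppose that the next answer has depth $k'\ge k+2$. Layers $0,\dots,k'-2$ are linear at that point, so (7) yields

$$
\Big\|y-\sum_{d\le k'-2}\xi_d\Big\|\le\Big(2\lambda+\frac1\eta\Big)r_{k'-1}\le\frac{3\lambda}{\theta}\,r_{k'-1}.
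$$

The sum contains $\xi_k$, which is still uniform in its ball and independent of the other vectors. Comparing volumes, the conditional probability that $k_j=k'$ is at most $(A2^{k-k'})^p$. This bound also holds for $k'\in\{k,k+1\}$, since $A\ge2$.

We multiply these bounds and sum over the at most $(D+2)^{J-1}$ values of $(k_1,\dots,k_{J-1})$:

$$
\mathbb P(k_J=D+1)\le(D+2)^{J-1}\big(A^J2^{-D-1}\big)^p .
$$

A union bound over at most $K$ perturbations, together with (8), proves the theorem. ∎

The proof is unchanged if the oracle also returns the value and all derivatives of $\tilde f$ at the answer. Taking $J=1$ gives the following consequence.

**Corollary 4 (Step sizes must vanish).** *If $p\ge2\log_2(2K)$, any method that makes $K$ calls to (P) with step sizes at least $\eta$ has worst-case expected error at least $cB(\eta)/2$.*

Any dimension-free guarantee such as (2) therefore requires step sizes with $B(\eta)=O(\varepsilon)$. Unlike in the gradient setting, mini-batches and restarts cannot replace small step sizes.

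### 3.2 A Method That Attains the Bias

The matching upper bound comes from Douglas–Rachford splitting (Lions and Mercier, 1979) with mini-batches. Fix $\eta<\infty$ and maintain vectors $z=(z_1,\dots,z_n)$ with mean $\bar z$. One iteration is

$$
x\leftarrow\mathrm{Prox}_{\eta\psi}[\bar z],\qquad z_i\leftarrow z_i+\bar X_i-x\quad\text{for all }i,\tag{D}
$$

where $\bar X_i$ is the average of $M$ answers of (P) for index $i$ at $y=(2x-z_i)/\eta$. We use the norm $\|z\|_n^2=\frac1n\sum_i\|z_i\|^2$.

**Proposition 5 (Dimension-free upper bound).** *Let $\gamma=\min\big(\frac{\eta\mu}{1+\eta\mu},\frac1{1+\eta L}\big)$. The expected update in (D) has a unique fixed point $z^\circ$. After $k$ iterations from $z^0$, the point $x_k=\mathrm{Prox}_{\eta\psi}[\bar z^k]$ satisfies*

$$
\mathbb E[F(x_k)-F^\star]\le B(\eta)+\Big(2L+\frac1\eta\Big)\Big((1-\gamma)^{2k}\|z^0-z^\circ\|_n^2+\frac{\eta^2\tilde\sigma^2}{\gamma M}\Big).
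$$

The proof is in Appendix B.1.

## 4. Optimization Below the Bias

Theorem 3 leaves open whether enough calls can remove the bias in a fixed dimension. The answer depends on the number of step sizes, and not on their values.

### 4.1 How Many Step Sizes Determine the Solution

Call two instances *$\mathcal S$-equivalent* if their answers have the same distribution for every $i$, every $y$ and every $\eta\in\mathcal S$. The entire transcript of any algorithm then has the same law on both.

**Theorem 6 (Exact threshold for identifiability).**

1. *If $|\mathcal S|\ge p$, any two $\mathcal S$-equivalent instances have the same functions $f_i$, up to additive constants.*
2. *If $|\mathcal S|<p$, there are two $\mathcal S$-equivalent instances with different minimizers. For some $\varepsilon_0>0$, every algorithm has expected error at least $\varepsilon_0$ on one of them, regardless of its number of calls.*

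Part 2 is in the spirit of the invisible objects of tomography with finitely many directions (Smith et al., 1977). Here the invisible object must be a signed mixture of smooth convex functions. We obtain it from cofactors of a matrix whose entries are measures.

*Proof of part 1.* Let $f_i$ and $f_i'$ come from equivalent instances, and let $\varphi$ be smooth with compact support. The expectation of (6) is a polynomial in $s$ of the form

$$
s^p\int\varphi+s^{p-1}\int f_i\,\Delta\varphi+\cdots .
$$

The two instances give polynomials that have the same coefficient of $s^p$ and agree at $p$ values of $s$. They are therefore equal. Thus $f_i-f_i'$ is weakly harmonic, and it is harmonic by Weyl's lemma.

Now fix one step size. The function $-m$ of Lemma 1 is an expectation of conjugates of $(L+s)$-smooth functions, so it is strongly convex. Its gradient is $y\mapsto\mathbb E[X(y)]$. This map is therefore onto $\mathbb R^p$, and it is the same for both instances. In particular, $m-m'$ is constant. Inequality (4) then shows that $f_i-f_i'$ is bounded, and Liouville's theorem shows that it is constant. ∎

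*Proof of part 2.* By enlarging $\mathcal S$, we may assume that it consists of $p-1\ge1$ distinct values $\eta_1,\dots,\eta_{p-1}$. Fix $\lambda\in[3\mu/2,3L/4]$ and put $\tau_r=1/(\lambda+1/\eta_r)$. These numbers are positive and distinct.

Let $w$ be smooth with compact support, with $\|\nabla^2w\|\le\lambda/3$ and $\nabla^2w(0)$ positive definite. We use the functions

$$
\phi_{t,a,\xi}(x)=\frac\lambda2\|x\|^2+\xi^\top x+t\,w(x-a),\qquad t\in[0,1],\quad a,\xi\in\mathbb R^p,
$$

which are $L$-smooth and $\mu$-strongly convex.

*Step 1: the oracle as a convolution.* Let $\nu_{t,r}$ be the measure on $\mathbb R^{2p}$ obtained as the image of $\det(I+t\tau_r\nabla^2w(u))\,du$ under $u\mapsto(u,t\nabla w(u))$. The answer $X(y)$ for $\phi_{t,a,\xi}$ and step size $\eta_r$ satisfies

$$
y-X/\tau_r=\xi+t\nabla w(X-a).
$$

For continuous $\varphi$ with compact support, a change of variables gives

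$$
\int\varphi\big(X(y),\,y-X(y)/\tau_r\big)\,dy=\tau_r^{-p}\int\varphi\;d\big(\nu_{t,r}*\delta_{(a,\xi)}\big),\tag{9}
$$

where $\delta_{(a,\xi)}$ is a Dirac mass.

*Step 2: exact cancellation.* For $j=1,\dots,p$, let $t_j=j/p$ and $N_{jr}=\nu_{t_j,r}-\nu_{0,r}$. Each $N_{jr}$ is a finite signed measure with compact support. Such measures form a commutative ring under convolution, so determinants are defined over it.

Let $\beta_j$ be $(-1)^{j+1}$ times the determinant of the $p\times(p-1)$ matrix $N$ with row $j$ deleted. A determinant with a repeated column vanishes, so

$$
\sum_{j=1}^p\beta_j*N_{jr}=0\qquad\text{for }r=1,\dots,p-1.\tag{10}
$$

Define a signed measure on the parameters $(t,a,\xi)$ by

$$
\pi=\sum_{j=1}^p(\delta_{t_j}-\delta_0)\otimes\beta_j .
$$

It has compact support and total mass zero. By (10), the integral of (9) against $\pi$ vanishes.

Take $\varphi(x,v)=\varphi_1(x)\varphi_2(v+x/\tau_r)$, with $\varphi_1$ and $\varphi_2$ continuous and compactly supported. The function $y\mapsto\int\varphi_1(X(y))\,d\pi$ is continuous and integrates to zero against every $\varphi_2$. Therefore,

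$$
\int\varphi_1(X(y))\,d\pi=0\qquad\text{for every $y$, $r$ and $\varphi_1$.}\tag{11}
$$

*Step 3: the objective does not cancel.* Let $\bar\beta_j$ be the marginal of $\beta_j$ in the variable $a$, and set

$$
U=\int\phi_{t,a,\xi}\,d\pi=\sum_{j=1}^pt_j\,w*\bar\beta_j .
$$

Let $e_d(u)$ be the $d$-th elementary symmetric function of the eigenvalues of $\nabla^2w(u)$, so that $e_1=\Delta w$. The first marginal of $N_{jr}$ has density $\sum_{d=1}^p(t_j\tau_r)^de_d$.

Taking a marginal followed by a Fourier transform turns convolutions into products. Expanding along the first column, we find that $\widehat{\Delta U}$ is the determinant of the $p\times p$ matrix whose $j$-th row is

$$
\Big(t_j\hat e_1,\ \ \sum_{d=1}^pt_j^d\hat e_d\tau_1^d,\ \ \dots,\ \ \sum_{d=1}^pt_j^d\hat e_d\tau_{p-1}^d\Big).
$$

This matrix is the product of $(t_j^d)_{j,d}$, of $\mathrm{diag}(\hat e_1,\dots,\hat e_p)$, and of the matrix with columns $(1,0,\dots,0)^\top$ and $(\tau_r^d)_d$ for $r<p$. Hence

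$$
\widehat{\Delta U}=\det(t_j^d)_{1\le j,d\le p}\cdot\det(\tau_r^d)_{2\le d\le p,\ 1\le r<p}\cdot\prod_{d=1}^p\hat e_d .\tag{12}
$$

Both determinants are nonzero multiples of Vandermonde determinants with distinct nodes. Each $e_d$ is continuous, has compact support, and satisfies $e_d(0)>0$. So each $\hat e_d$ is real analytic and not identically zero, and the same holds for their product. Thus $\nabla U(x^\circ)\ne0$ at some point $x^\circ$.

*Step 4: the two instances.* The positive and negative parts of $\pi$ have the same mass $Z$, and $Z>0$ because $U\ne0$. Dividing them by $Z$ gives two distributions of functions. They are $\mathcal S$-equivalent by (11), and their means satisfy $f_+-f_-=U/Z$.

Add the same linear function to all $\phi_{t,a,\xi}$, chosen so that $\nabla f_\pm(x^\circ)=\pm\nabla U(x^\circ)/(2Z)$. This only translates the queries $y$.

The gradient noise is uniformly bounded because $\pi$ has compact support. Replacing each function $\phi$ by $\ell^2\phi(\cdot/\ell)$ multiplies the noise by $\ell$, and preserves both the curvature bounds and the equivalence. We choose $\ell$ so that the noise is at most $\tilde\sigma$, and conclude with Lemma 10. ∎

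For a single step size, the construction attains the full bias already in the plane.

**Corollary 7 (SDCA and Point-SAGA steps cannot be made robust).** *Let $p\ge2$ and $\mathcal S=\{\eta\}$ with $\eta\ge1/(2L)$. Part 2 of Theorem 6 holds with $\varepsilon_0=c'B(\eta)$, for a numerical $c'>0$. In particular, when $2\le n\le L/\mu$, every algorithm has worst-case expected error*

$$
\Omega\Big(\frac{\tilde\sigma^2}{\mu n}\Big)\ \text{ with the SDCA step},\qquad\Omega\Big(\frac{\tilde\sigma^2}{\sqrt{n\mu L}}\Big)\ \text{ with the Point-SAGA step},
$$

*for any number of calls.*

The proof is in Appendix B.2. The second quantity is also the bias of constant-step accelerated SVRG in Table 1 of Kulunchakov and Mairal (2020). With gradients, more data removes that bias. With the Point-SAGA step, no amount of data does.

### 4.2 Optimal Complexity in Fixed Dimension

Fix $n,p,\mu,L,\tilde\sigma$, together with constants $G\ge2\tilde\sigma$ and $\Delta_0>0$. Consider the instances that satisfy

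$$
F(0)-F^\star\le\Delta_0,\qquad\|\nabla\tilde f_i(0,\rho)\|\le G\quad\text{almost surely, for all }i.
$$

Let $K^\star(\varepsilon)$ be the smallest number of calls to (P) with which some algorithm ensures expected error at most $\varepsilon$ on all of them.

**Theorem 8 (Optimal complexity).** *If $|\mathcal S|\ge p+1$ and $\inf\mathcal S>0$, then as $\varepsilon\to0$,*

$$
K^\star(\varepsilon)=\begin{cases}\Theta(1/\varepsilon)&\text{if }p=1,\\ \Theta(\log(1/\varepsilon)/\varepsilon)&\text{if }p=2,\\ \Theta(\varepsilon^{-p/2})&\text{if }p\ge3.\end{cases}
$$

*The constants depend on $\mathcal S$ and on the fixed parameters.*

The algorithm reads the Laplacian of $f$ from the density of the answers, and recovers the gradient as the electrostatic field of that Laplacian. The same three regimes occur in optimal matching (Ajtai et al., 1984), where they are explained by linearizing a Monge–Ampère equation (Ambrosio et al., 2019). Here, interpolation in the step size extracts the linear term exactly.

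*Proof of the upper bound.* Let $h=\sqrt{\varepsilon/L}$, which we may assume to be below $1/2$. Let $\kappa_r$ be the uniform density on the centered ball of radius $r$. The function $f_h=f*\kappa_h$ is $L$-smooth and $\mu$-strongly convex, and $0\le f_h-f\le\varepsilon/2$. It suffices to minimize $f_h+\psi$ to accuracy $\varepsilon/2$ on the ball of radius $R=\sqrt{2\Delta_0/\mu}$, which contains the minimizer of $F$.

*A representation of the gradient.* With $\omega_p$ the volume of the unit ball, let

$$
W(u)=\frac{u}{p\,\omega_p}\left(\frac1{\max(\|u\|,h)^p}-\frac1{\max(\|u\|,1)^p}\right).
$$

This field is Lipschitz and vanishes outside the unit ball. Its Jacobian is symmetric, and $\operatorname{div}W=\kappa_h-\kappa_1$. For any $\phi$ with a Lipschitz gradient, integration by parts gives

$$
-\int W_j\,\Delta\phi=\sum_k\int\partial_jW_k\,\partial_k\phi=\int(\operatorname{div}W)\,\partial_j\phi .
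$$

Consequently,

$$
\nabla f_h(x)=\int\big[\kappa_1(u-x)\nabla f(u)-W(u-x)\Delta f(u)\big]\,du.\tag{13}
$$

*An unbiased estimator.* Choose $p+1$ distinct step sizes in $\mathcal S$, with inverses $s_0,\dots,s_p$. By interpolation, there are weights $a_r$ and $b_r$ such that, for every polynomial $q$ of degree at most $p$, the sums $\sum_ra_rq(s_r)$ and $\sum_rb_rq(s_r)$ are its coefficients of $s^p$ and $s^{p-1}$.

Let $Y$ be the centered ball of radius $G+(L+\max_rs_r)(R+1)$. For $\|x\|\le R$, it contains every query whose answer is within distance one of $x$. Draw $i$ uniformly, draw $y$ uniformly in $Y$, and call (P) once with each step size to obtain $X_0,\dots,X_p$. Set

$$
g=\operatorname{vol}(Y)\sum_{r=0}^p\Big[a_r\,\kappa_1(X_r-x)\,(y-s_rX_r)-b_r\,W(X_r-x)\Big].
$$

The vector $y-s_rX_r$ is the perturbed gradient at $X_r$. Lemma 2 and (13) therefore give $\mathbb E[g]=\nabla f_h(x)$.

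The determinant in (6) is at most $(L+s)^p$, and $\|W(u)\|=O(\max(\|u\|,h)^{1-p})$. Hence

$$
\mathbb E\|g\|^2=O\Big(1+\int\|W\|^2\Big)=O\Big(1+h^{2-p}+\int_h^1t^{1-p}\,dt\Big).
$$

This is $O(1)$, $O(\log(1/h))$ and $O(h^{2-p})$ in the three cases.

*Optimization.* We use the following result (Kulunchakov and Mairal, 2020, Appendix C). Consider a composite problem with an $L$-smooth, $\mu$-strongly convex part and initial gap $O(\Delta_0)$. Given unbiased gradients of variance at most $\sigma^2$, proximal SGD with averaging reaches expected accuracy $\varepsilon$ in $O(\frac L\mu\log\frac{\Delta_0}\varepsilon+\frac{\sigma^2}{\mu\varepsilon})$ iterations.

We apply it from the origin to $f_h$, adding the indicator of the ball of radius $R$ to $\psi$ so that all iterates stay in that ball. Substituting $h=\sqrt{\varepsilon/L}$ gives the three upper bounds. ∎

The lower bounds are proved in Appendix B.3.

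## 5. Discussion

Gradient steps and dual steps are largely interchangeable for deterministic finite sums, but not under perturbations. For black-box methods with fresh perturbations, the guarantee (2) requires gradients or proximal step sizes that vanish with $\varepsilon$. The use of a dual-free form of SDCA by Kulunchakov and Mairal (2020) thus avoids a real obstruction.

Our lower bounds do not apply to a learner who sees the perturbed data point and can differentiate a known loss. They also disappear under unlimited replay. For a fixed perturbation and finite $\eta$, the iteration $y\leftarrow y+(x-X(y))/\eta$ contracts by a factor $\eta L/(1+\eta L)$ and recovers the perturbed gradient at $x$. Theorem 3 shows that, for fixed parameters, $\Omega(\log(1/\varepsilon))$ replays are necessary for a dimension-free guarantee.

We have not determined the optimal rate with exactly $p$ step sizes, nor the sharp dependence on $J$ when $\eta L$ is large. We also do not know whether the threshold of Theorem 6 changes when the oracle returns function values.

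## Appendix A. Two Elementary Lemmas

**Lemma 9 (Choice of the curvature).** *Let $\lambda$ be the point of $[3\mu/2,3L/4]$ closest to $1/\eta$, and let $\theta=\min(1,\eta\lambda)$. Then $[2\lambda/3,4\lambda/3]\subseteq[\mu,L]$, and*

$$
\theta\ge\tfrac34\min(1,\eta L),\qquad\frac{\tilde\sigma^2\theta^2}{\lambda}\ge\tfrac23B(\eta).
$$

*Proof.* If $1/\eta>3L/4$, then $\theta=3\eta L/4$ and $\theta^2/\lambda=3\eta^2L/4$. Otherwise $\theta=1$, and $1/\lambda$ equals $\eta$ or $2/(3\mu)$. ∎

**Lemma 10 (Separation of two objectives).** *Let $f_+$ and $f_-$ be strongly convex and $(4\lambda/3)$-smooth, with $\nabla f_\pm(x^\circ)=\pm v$ at some point $x^\circ$. Then, for all $x$,*

$$
\frac12\big(f_+(x)-f_+^\star\big)+\frac12\big(f_-(x)-f_-^\star\big)\ge\frac{3\|v\|^2}{8\lambda}.
$$

*Proof.* The left side is minimized at $x^\circ$. From that point, a gradient step of size $3/(4\lambda)$ lowers either function by at least $3\|v\|^2/(8\lambda)$. ∎

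## Appendix B. Remaining Proofs

### B.1 Proof of Proposition 5

Let $P_i=\mathbb E[\mathrm{Prox}_{\eta\tilde f_i(\cdot,\rho)}]$. For each $\rho$, the map $2\,\mathrm{Prox}_{\eta\tilde f_i(\cdot,\rho)}-I$ is Lipschitz. Its Jacobian is symmetric almost everywhere, with eigenvalues in $\big[\frac{1-\eta L}{1+\eta L},\frac{1-\eta\mu}{1+\eta\mu}\big]$. Hence $2P_i-I$ is $(1-2\gamma)$-Lipschitz.

The map $z\mapsto(x,\dots,x)$ in (D) is a proximal operator for $\|\cdot\|_n$, so $z\mapsto(2x-z_i)_i$ is non-expansive. The expected update is

$$
z_i\mapsto\tfrac12z_i+\tfrac12(2P_i-I)(2x-z_i),
$$

which is therefore a $(1-\gamma)$-contraction with a unique fixed point $z^\circ$. With $d_k=\|z^k-z^\circ\|_n$, Lemma 1 gives

$$
\mathbb E[d_k^2]\le(1-\gamma)^2\,\mathbb E[d_{k-1}^2]+\frac{\eta^2\tilde\sigma^2}M.\tag{14}
$$

Let $x^\circ=\mathrm{Prox}_{\eta\psi}[\bar z^\circ]$ and $\alpha=(x^\circ-\bar z^\circ)/\eta$, so that $-\alpha\in\partial\psi(x^\circ)$. At the fixed point, all mean answers equal $x^\circ$. Averaging (3) over $i$ gives

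$$
f(u)\ge f(x^\circ)+\alpha^\top(u-x^\circ)-\frac{B(\eta)}2\qquad\text{for all }u.
$$

Thus $F(x^\circ)-F^\star\le B(\eta)/2$. Taking $u=x^\circ-(\nabla f(x^\circ)-\alpha)/L$ also gives $\|\nabla f(x^\circ)-\alpha\|^2\le LB(\eta)$.

Both $\mathrm{Prox}_{\eta\psi}$ and $I-\mathrm{Prox}_{\eta\psi}$ are non-expansive. So $\|x_k-x^\circ\|\le d_k$, and the subgradient $\nabla f(x_k)+(\bar z^k-x_k)/\eta$ of $F$ at $x_k$ has norm at most $\sqrt{LB(\eta)}+(L+1/\eta)d_k$. By convexity,

$$
F(x_k)-F(x^\circ)\le\frac{B(\eta)}2+\Big(2L+\frac1\eta\Big)d_k^2 .
$$

Unrolling (14) completes the proof. ∎

### B.2 Proof of Corollary 7

Take $\lambda$ from Lemma 9. Since $\eta\lambda\ge3/8$, the number $\tau=\lambda/(\lambda+1/\eta)$ lies in $[3/11,1]$.

Carry out the construction of Theorem 6 in the plane, with curvature $1$, step size $\eta\lambda$, and a fixed function $w$. Then $\tau_1=\tau$, $\beta_1=N_{21}$ and $\beta_2=-N_{11}$. The supports and total variations of these measures are bounded by numerical constants, and so are $Z$ and the gradient noise. Moreover,

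$$
U=\frac{\tau^2}{4}\;w*\det\nabla^2w ,
$$

so $x^\circ$ can be chosen with $\|\nabla U(x^\circ)\|$ above a positive numerical constant. The separation in Lemma 10 is thus at least a positive numerical constant.

Replace each function $\phi$ by $\lambda\ell^2\phi(\cdot/\ell)$. The two instances become $\{\eta\}$-equivalent, the noise is multiplied by $\lambda\ell$, and the separation is multiplied by $\lambda\ell^2$. Taking $\ell$ to be a small numerical multiple of $\tilde\sigma/\lambda$ gives a separation of order $\tilde\sigma^2/\lambda\ge\frac23B(\eta)$.

For $p>2$, add $\frac\lambda2\|\cdot\|^2$ on the remaining coordinates. The two special cases follow from the step sizes given in Section 2.1. ∎

### B.3 Proof of the Lower Bounds in Theorem 8

Let $\eta=\inf\mathcal S$. The instances of Theorem 3 have $\|\nabla\tilde f(0)\|\le\tilde\sigma$ and $F(0)-F^\star=O(\varepsilon)$. That theorem with $J=1$ therefore settles the case $p\ge3$.

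For $p\le2$ we use the two-point method (Tsybakov, 2009, Chapter 2). Take $\lambda$ from Lemma 9 and put $\delta=\sqrt{22\lambda\varepsilon}$. Let $\xi$ have an even density $q$, supported in the ball of radius $\tilde\sigma$, such that $\sqrt q$ is Lipschitz. Consider

$$
\tilde f_\pm(x)=\frac\lambda2\|x\|^2+\xi^\top x\pm w(x),
$$

where $w$ is smooth and supported in the unit ball, with $\|\nabla w(0)\|=\delta$ and $\|\nabla^2w\|\le\lambda/3$. For small $\varepsilon$, these instances belong to the class.

The answer to a query $(y,s)$ has density

$$
q_\pm(x)=q\big(y-(\lambda+s)x\mp\nabla w(x)\big)\,\det\big((\lambda+s)I\pm\nabla^2w(x)\big).
$$

The eigenvalues of the matrix lie in the fixed interval $[2\lambda/3,\,4\lambda/3+1/\eta]$. Therefore $|\sqrt{q_+}-\sqrt{q_-}|=O(\|\nabla w\|+\|\nabla^2w\|)$ pointwise, uniformly over queries. Poincaré's inequality applied to $\nabla w$ gives

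$$
\int\sqrt{q_+q_-}\ge1-CE(w),\qquad E(w)=\int\|\nabla^2w\|^2,
$$

where $C$ depends only on the fixed parameters.

Integrating the answers one at a time, starting from the last, shows that the laws $\mathbb P_\pm$ of a transcript with $K$ calls have Hellinger affinity at least $1-CKE(w)$. If $CKE(w)\le1/2$, Le Cam's inequality gives

$$
\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12\Big(\int\sqrt{d\mathbb P_+\,d\mathbb P_-}\Big)^2\ge\frac18 .
$$

By Lemma 10, the expected error on one instance is then at least $3\delta^2/(64\lambda)>\varepsilon$. Hence $K^\star(\varepsilon)\ge1/(2CE(w))$, and it remains to choose $w$.

For $p=1$, take $w(x)=\delta\chi(x)x$, with $\chi$ as in Theorem 3. The Hessian bound holds for small $\varepsilon$, and $E(w)=O(\varepsilon)$.

For $p=2$, let $\chi_0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take

$$
w(x)=\delta\,x_1\,\chi_0\Big(\frac{\log\|x\|}{\log\delta}\Big).
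$$

This function equals $\delta x_1$ for $\|x\|\le\delta$ and vanishes for $\|x\|\ge1$. In between,

$$
\|\nabla^2w(x)\|=O\Big(\frac{\delta}{\|x\|\log(1/\delta)}\Big),
$$

which is at most $\lambda/3$ for small $\varepsilon$. Integration gives $E(w)=O(\delta^2/\log(1/\delta))$, so $K^\star(\varepsilon)=\Omega(\log(1/\varepsilon)/\varepsilon)$. ∎
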